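\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hs}{\mathbb{H}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\li}{\langle}
\newcommand{\ri}{\rangle}
\newcommand{\cd}{\stackrel{\mathcal D}{\to}}
\DeclareMathOperator{\sign}{sign}

\title{\bf Uniformly More Powerful Testing for a Functional Parameter via First Passage Self-normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SS-SN (sample splitting plus self-normalization) test of Zhang and Shao is a bandwidth-free test for a functional parameter of a time series. Its theory requires a Gaussian functional central limit theorem for the recursive estimators at the rate $\sqrt n$. Self-normalization costs some power, and one would expect a test that is valid under weaker conditions to cost more.

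We show that the conditions can be weakened and the power raised at the same time. The self-normalized ratio is replaced by the time at which a sum of squared block differences first reaches a multiple of the squared signal, and this time is calibrated by its rank. The new test has asymptotically exact size when estimators from separated blocks are asymptotically independent and converge in distribution. The rate and the limit law may both be unknown, the limit may be biased, skewed or heavy tailed, and alternatives are detected at the rate of the estimator. Under the assumption of Zhang and Shao, and with two constants that depend only on the nominal level, its limiting power is strictly greater than that of SS-SN for every local alternative, every long run covariance operator and every splitting ratio. We also prove that no consistent test based on a fixed finite set of block means is valid in this generality.
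\end{abstract}

\section{Introduction}

Many questions about a time series, such as whether its marginal law has a given form or whether it is reversible, are hypotheses about a function. Subsampling \citep{PR94} answers them under weak conditions, but it needs a block length that diverges more slowly than the sample size $n$. Self-normalization \citep{KVB00,L01,S10} avoids this choice for finite-dimensional parameters. Its limit theory involves only stretches of data whose length is proportional to $n$.

\citet{ZS26}, hereafter ZS, extended self-normalization to functional parameters by splitting the sample, as \citet{KR24} had done for independent data. A fraction $\alpha$ of the data estimates the departure from the null, and the rest is projected on this estimate and self-normalized. Their Theorem 1 gives a pivotal null limit, consistency and the local power function of this SS-SN test. It assumes a Gaussian functional central limit theorem (FCLT) for the whole process of subsample estimators. ZS leave this assumption open for two of their seven examples, and they exclude parameters that cannot be estimated at the rate $\sqrt n$. \citet{GS26} use the same construction for kernel embeddings, again under a Gaussian FCLT.

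Other methods relax the Gaussian assumption only in part, or bring back the bandwidth. Procedures with a fixed number of blocks need a limit that is a scale mixture of centered normals \citep{IM10}, is symmetric \citep{CRS17}, or has a known bound on its median bias \citep{KBW24}. Fixed-$b$ subsampling is not pivotal for functional parameters \citep{SP13}. Subsampling a self-normalized statistic handles unknown rates and limit laws \citep{RW99,BTZ16,BGY26}, but uses blocks of length $o(n)$. As for power, data splitting is known to be inadmissible in certain parametric models \citep{FST14,J21}. Those results do not supply a better test when all that is known about the data is a weak convergence statement.

In this article we construct a test, called SS-FP (sample splitting plus first passage), that improves Theorem 1 of ZS in both its hypothesis and its conclusion. (a) The FCLT is not needed. For a strongly mixing series it is enough that the estimator converges in distribution, at an unknown regularly varying rate, to an unknown nondegenerate law. The size is asymptotically exact and all three power regimes of ZS are retained. (b) Under the FCLT of ZS, the limiting power is strictly greater than that of SS-SN against every local alternative. Even the full-sample $L^2$ test with known covariance lacks this property, so it cannot be obtained just by removing the split. (c) The number of blocks that the test inspects is chosen by the data and is bounded in probability under the null. We show that a fixed finite set of blocks cannot suffice.

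Several ingredients are classical. Calibration by a rank goes back to the Monte Carlo tests of \citet{B63}, and running exceedance counts are used by \citet{BC91}, \citet{G09} and \citet{FR24}. Comparing a self-normalized statistic with copies from shorter blocks is the idea of \citet{RW99}. Sampling until a sum of squares reaches a level appears in \citet{LS83}. Improving a randomized test by a two-sided test with the same level and slope is the complete class argument for exponential families; see \citet{MT67}. To our knowledge, the first passage statistic below and the combination of (a) and (b) are new.

Section~\ref{sec:null} defines the test and gives its size and consistency, Section~\ref{sec:power} compares its power with that of SS-SN, and Section~\ref{sec:fixed} treats tests with a fixed set of blocks. Section~\ref{sec:end} concludes. Proofs are in the appendices.

We write $\cd$ for convergence in distribution, $\id(\cdot)$ for an indicator and $|J|$ for the length of an interval $J$. The letter $g$, with or without indices, denotes a standard normal variable. Its distribution function, density and upper $\gamma$ quantile are $\Phi$, $\varphi$ and $z_\gamma$.

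\section{Testing a functional parameter without an FCLT}

Let the parameter $F$ belong to a real separable Hilbert space $\Hs$ with inner product $\li\cdot,\cdot\ri$ and norm $\|\cdot\|$. The setting of ZS is $\Hs=L^2(\Omega)$. The law of the data $X_1,\dots,X_n$, and hence $F$, may depend on $n$. Let $F_{a:b}$ be an estimator of $F$ computed from $X_a,\dots,X_b$. A \emph{block} is a closed interval $J=[s,t]\subset[0,1]$ with $s<t$, and we put $F_J=F_{\lfloor ns\rfloor:\lfloor nt\rfloor}$, reading the index $0$ as $1$. If $n|J|<2$, or if there are too few observations to compute the estimator, we put $F_J=0$.

\begin{assumption}\label{as}
There are constants $\tau_n>0$ and $h>0$, and i.i.d.\ random elements $Z,Z_1,Z_2,\dots$ of $\Hs$, with the following properties.
\begin{enumerate}[(a)]
\item For every finite set of pairwise disjoint blocks $J_1,\dots,J_k$,
\[
\big(\tau_n|J_i|^h(F_{J_i}-F)\big)_{i\le k}\cd (Z_i)_{i\le k}.
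\]
\item $P\{\li Z_1+v,Z_2-Z_3\ri=0\}=0$ for every $v\in\Hs$.
\end{enumerate}
\end{assumption}

The test will not use $\tau_n$, $h$ or the law of $Z$. Part (b) serves only to exclude ties and zero denominators. By the \emph{Gaussian case} we mean that $\tau_n=\sqrt n$, $h=1/2$, and $Z$ is centered Gaussian with covariance operator $C\ne0$.

The FCLT of ZS states that $n^{-1/2}(\lfloor nt\rfloor-\lfloor ns\rfloor+1)(F_{\lfloor ns\rfloor:\lfloor nt\rfloor}-F)$ converges weakly, as a process in $(s,t)$, to $H(t)-H(s)$, where $H$ is a Brownian motion with covariance operator $C$. As their proof requires, we understand that $C\neq0$ and that the convergence holds in the norm of $L^2(\Omega)$. For compact $\Omega$ this follows from their convergence in the supremum norm. The next proposition is proved in Appendix~\ref{app:ver}.

\begin{proposition}\label{prop}
(i) The FCLT of ZS implies the Gaussian case of Assumption~\ref{as}.

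(ii) Let $\{X_t\}$ be a strictly stationary and strongly mixing series, and let $F_{a:b}=f_{b-a+1}(X_a,\dots,X_b)$ for measurable maps $f_1,f_2,\dots$. If $\tau_n(F_{1:n}-F)\cd Z$, where $\tau_n$ is regularly varying with index $h>0$, then Assumption~\ref{as}(a) holds.

(iii) Assumption~\ref{as}(b) holds if $Z$ is not constant and each $\li x,Z\ri$, $x\in\Hs$, is either constant or atomless. This includes all nonconstant Gaussian and stable laws with any centering, and all laws with a density on a nonzero finite-dimensional subspace.
\end{proposition}

Part (ii) needs no mixing rate and no approximate linearity of the estimator.

\begin{example}
For the copula spectral distribution function, \citet[Theorem 3.1]{G22} prove under their Assumption 3.1 that $\sqrt n(F_{1:n}-F)$ converges weakly to a centered Gaussian process in $\ell^\infty([0,\pi]\times[\eta,1-\eta]^2)$, $0<\eta<1/2$. If the series is strongly mixing and the limit is not zero, Assumption~\ref{as} follows, with ranks computed inside each block. The same is true of the imaginary part, which is used to test reversibility. The $L^2$ limit theorem of \citet{EV06} for the generalized spectral distribution function under the martingale difference null can be used in the same way. These are the two examples for which ZS leave their FCLT open. We do not prove that FCLT, since our test does not need it.
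\end{example}

\begin{example}
Let $X_t\ge0$ be i.i.d.\ with a regularly varying tail of index $\nu\in(1,2)$. Estimate the stop-loss function $F(x)=\E(X_1-x)_+$, $x\in[0,1]$, by its sample version. Since $(X_t-x)_+=X_t-\min(X_t,x)$, the error equals that of the sample mean up to $O_p(n^{-1/2})$ in $L^2[0,1]$. Thus Assumption~\ref{as} holds with $h=1-1/\nu$ and a totally skewed stable limit.
\end{example}

\begin{example}
Let $X_t$ be i.i.d.\ with a bounded density $F$ that has a bounded continuous second derivative. On $\ell$ observations use a kernel estimator with bandwidth $\ell^{-1/5}$ and a bounded, symmetric, compactly supported kernel. Take $\Hs=L^2(\mu)$, where $\mu$ is a probability measure on the rationals that charges each of them, so that $\Hs$ separates continuous densities. The values of $n^{2/5}(F_{1:n}-F)$ at finitely many points have a normal limit, and their second moments are bounded uniformly in the point and in $n$. This gives tightness and convergence in $\Hs$. So Assumption~\ref{as} holds with $h=2/5$ and a Gaussian limit with nonzero mean, and no bias correction is needed.
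\end{example}

\subsection{Testing a simple null}\label{sec:null}

We test $H_0:F=F_0$ against $H_A:F\ne F_0$ at level $\gamma\in(0,1/2)$. Fix a splitting ratio $\alpha\in(0,1)$, an integer $m\ge2$ and a number $\kappa\in(0,1]$. None of them changes with $n$. As in ZS, the first part of the sample gives the direction of projection, and we set
\[
Y_J=\li F_{[0,\alpha]}-F_0,\;F_J-F_0\ri .
\]
Cut $(\alpha,1)$ into open intervals $I_0,\dots,I_m$ with $|I_0|=(1-\alpha)(1-1/m)$ and $|I_j|=(1-\alpha)/m^2$ for $j\geq1$. In each $I_j$ with $j\le m-1$, fix pairwise disjoint blocks $B_j$ and $B_{ji},B'_{ji}$, $i\ge1$, of lengths
\[
|B_j|=\Big(1-\frac1m\Big)|I_j|,\qquad |B_{ji}|=|B'_{ji}|=b_i|I_j|,\qquad b_i=\frac{1}{8m(i+1)\log^2(i+1)}.
\]
There is room for them because $2\sum_i b_i<1/m$. Put $\psi_\kappa(x)=\max(x,-\kappa x)$ and
\[
y_j=\psi_\kappa\big(|B_j|^{1/2}Y_{B_j}\big),\qquad
Q_j(k)=\frac12\sum_{i=1}^k|B_{ji}|\big(Y_{B_{ji}}-Y_{B'_{ji}}\big)^2 .
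\]
Extend $Q_j$ to $[0,\infty)$ by linear interpolation, with $Q_j(0)=0$. The first passage times and the rank statistic are
\begin{equation}\label{eq:R}
R_j=\inf\{s\ge0:Q_j(s)\ge m y_j^2\},\qquad K_n=\sum_{j=0}^{m-1}\id(R_j\ge R_0),
\end{equation}
where $\inf\emptyset=\infty$. Like a self-normalized ratio, $R_j$ is free of scale. Unlike such a ratio, it uses more blocks when the signal is larger, so a few small differences cannot make it very large.

For very distant alternatives, the $R_j$ depend on blocks so short that neither Assumption~\ref{as} nor the FCLT describes them. We use the last interval $I_m$ to secure consistency in that case. For $j\in\{*,0,1,2,\dots\}$, fix blocks $J_j,J_j',J_j''\subset I_m$ of common length $a_j$, all pairwise disjoint, where $a_j=|I_m|/\{4(j+2)^2\}$ for $j\geq 0$ and $a_*=a_0$. Define
\[
S_j=\frac{\|F_{J_j}-F_0\|}{\|F_{J'_j}-F_{J''_j}\|},\qquad
M_k=\frac{1+\sum_{j=1}^k\id(S_j\ge S_0)}{k+2},\qquad
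N=\min\{n,1+\lfloor S_*\rfloor\},
\]
with $S_j=\infty$ when the denominator vanishes. Let
\[
r=\lceil\gamma m\rceil-1,\qquad \delta=\frac{\gamma m-r}{m-r}\in(0,2/m],
\]
so that $(1-r/m)(1-\delta)=1-\gamma$. Let $q_l$ be the probability that $\min_{1\le k\le l}M_k\le\delta/4$ when $S_0,S_1,\dots$ are replaced by i.i.d.\ uniform variables. This is a known number, and $q_l\le\delta$ by Lemma~\ref{lem:q}. Finally, let $V$ be uniform on $(0,1)$ and independent of the data. The SS-FP test rejects $H_0$, written $\phi_n=1$, if at least one of the following holds:
\[
\text{(R1) } K_n\le r,\qquad
\text{(R2) } \min_{1\le k\le N}M_k\le\frac\delta4,\qquad
\text{(R3) } V\le\frac{\delta-q_N}{1-q_N}.
\]

For $c\in\Hs$, the \emph{limit model with drift $c$} is obtained by replacing $F_J-F_0$ with $c+|J|^{-h}Z_J$ for every block $J$ above, including $[0,\alpha]$, and by removing the cap $n$ from $N$. Here the $Z_J$ are independent copies of $Z$. Let $\Pi(c)$ be the rejection probability in this model. The proof of the following theorem is in Appendix~\ref{app:1}.

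\begin{theorem}\label{th1}
Let Assumption~\ref{as} hold, and let $\alpha$, $m$ and $\kappa$ be arbitrary.

(i) Under $H_0$, $K_n$ converges in distribution to the uniform law on $\{1,\dots,m\}$, and $P(\phi_n=1)\to\gamma$.

(ii) Under $H_A$, write $\Delta_n=F-F_0$.
\begin{enumerate}[1.]
\item If $\tau_n\|\Delta_n\|\to\infty$, then $P(\phi_n=1)\to1$.
\item If $\tau_n\Delta_n\to c$ in $\Hs$, then $P(\phi_n=1)\to\Pi(c)$. Moreover, $\Pi(c)\to1$ as $\|c\|\to\infty$.
\item If $\tau_n\|\Delta_n\|\to0$, then $P(\phi_n=1)\to\gamma$.
\end{enumerate}
\end{theorem}

\begin{remark}
Subsampling does not have this guarantee, even in the Gaussian case; compare \citet{M07}. Given block lengths $\ell_n=o(n)$, choose integers $w_n$ with $\ell_n/w_n\to0$ and $w_n/n\to0$. Let $X_t=w_n^{-1}\sum_{i=1}^{w_n}g_{t-i}$ with independent $g_t$. The sample mean satisfies Assumption~\ref{as} with $Z\sim N(0,1)$. But $\sqrt{\ell_n}$ times a subsample mean has variance at most $\ell_n/w_n$. The subsampling critical value for $\sqrt n|F_{1:n}|$ therefore tends to zero, and the size tends to one.
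\end{remark}

\begin{remark}
The variable $V$ only makes the size exact, and it can be avoided when $\gamma$ is rational. The bound in (R3) is then a fraction $i/l$ determined by $N$. One may replace (R3) by the event that $S_{N+1}$ is among the $i$ largest of $S_{N+1},\dots,S_{N+l}$. In the limit model, given $N$, this event is independent of (R1) and (R2). Its probability is $i/l$ when $c=0$, and at least $i/l$ in the Gaussian case by the coupling in Lemma~\ref{lem:red}. These are the only properties of (R3) that the proofs use.
\end{remark}

\subsection{Power comparison with the SS-SN test}\label{sec:power}

Let $n_1=\lfloor n\alpha\rfloor$, $n_2=n-n_1$ and $s_k=\li F_{1:n_1}-F_0,F_{n_1+1:k}-F_0\ri$. The SS-SN test rejects when
\[
T_n=\frac{n_2^{3/2}s_n}{\{\sum_{k=n_1+1}^n(k-n_1)^2(s_k-s_n)^2\}^{1/2}}>U_{1,\gamma}.
\]
Here $U_{1,\gamma}>0$ is the upper $\gamma$ quantile of $g/W$, and $W$ is the $L^2[0,1]$ norm of a standard Brownian bridge independent of $g$. In the Gaussian case put
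\begin{equation}\label{eq:theta}
u=c+\alpha^{-1/2}Z,\qquad \theta=\sqrt{1-\alpha}\,\frac{\li u,c\ri}{\li u,Cu\ri^{1/2}} .
\end{equation}
For a real random variable $\Lambda$ independent of $g$, define
\[
\beta_\Lambda(t)=P(g+t>\Lambda),\qquad \Pi_\Lambda(c)=\E\beta_\Lambda(\theta).
\]
Theorem 1(ii).2 of ZS says that, under their FCLT and $\sqrt n\Delta_n\to c$, the limiting power of SS-SN is $\Pi_{SN}(c)=\Pi_\Lambda(c)$ with $\Lambda=U_{1,\gamma}W$.

We compare SS-FP with every benchmark of this form for which
\begin{equation}\label{eq:bench}
\beta_\Lambda(0)=\gamma,\quad\text{and $\Lambda$ is stochastically at least $N(\lambda_0,\lambda_1^2)$ for some $\lambda_0\in\R$, $\lambda_1>0$.}
\end{equation}
The inner product of a Brownian bridge with $\sqrt2\sin(\pi\,\cdot)$ is $N(0,\pi^{-2})$ and does not exceed $W$. So SS-SN satisfies \eqref{eq:bench} with $\lambda_0=0$ and $\lambda_1=U_{1,\gamma}/\pi$. In general, \eqref{eq:bench} gives
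\begin{equation}\label{eq:lower}
1-\beta_\Lambda(t)\ge\Phi\{\sqrt{\rho_0}\,(\lambda_0-|t|)\},\qquad \rho_0=(1+\lambda_1^2)^{-1}<1 .
\end{equation}
Our main result is the next theorem, whose proof is in Appendix~\ref{app:2}.

\begin{theorem}\label{th2}
Let $\Lambda$ satisfy \eqref{eq:bench} and let $\rho\in(0,1)$. There are constants $m_0$, $\epsilon_0>0$, $A<\infty$ and $\kappa_m\in(0,1)$, $m\geq m_0$, determined by $\gamma$, $\rho$ and the law of $\Lambda$, such that the following holds for every $m\ge m_0$. In the Gaussian case, for every $\alpha\in(0,1)$, every $C\ne0$ and every $c\ne0$, the SS-FP test with $\kappa=\kappa_m$ satisfies
\begin{enumerate}[(i)]
\item $\Pi(c)-\Pi_\Lambda(c)\ge\epsilon_0\,\E\big[\min(\theta^2,1)\{1-\beta_\Lambda(\theta)\}\big]>0$;
\item $1-\Pi(c)\le A\,\E\exp(-\rho\theta^2/2)$.
\end{enumerate}
In particular, there is a pair $(m,\kappa)$, depending only on $\gamma$, for which $\Pi(c)>\Pi_{SN}(c)$ for all $\alpha$, all $C\ne0$ and all $c\ne0$.
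\end{theorem}

The two tests are compared at the same $\alpha$. The constant $\kappa_m$ solves the scalar equation \eqref{eq:kappa}, which involves no unknown quantity.

\begin{remark}
The gain is large at high power. Let $C$ be the projection on a unit vector $e$ and let $c=se$, so that $|\theta|=\sqrt{1-\alpha}\,|s|$. By \eqref{eq:lower}, the type II error of SS-SN is at least $\exp\{-\rho_0(1-\alpha)s^2/2+o(s^2)\}$ as $|s|\to\infty$. At the $5\%$ level $U_{1,\gamma}\approx5.3$, so $\rho_0\approx0.26$. Part (ii) replaces $\rho_0$ by any $\rho<1$. Since $s^2$ is proportional to the sample size, SS-SN needs nearly four times as many observations in the limit of vanishing type II error.
\end{remark}

\begin{remark}
Condition \eqref{eq:bench} also covers the one-sided $t$ test on any fixed number of projected batch means. It further covers the infeasible $z$ test that knows $C$ and uses a fraction $\varrho<1$ of the second part of the sample. That test has conditional power $\Phi(\sqrt\varrho\,\theta-z_\gamma)$, which corresponds to $\Lambda\sim N(z_\gamma/\sqrt\varrho,1/\varrho-1)$. One cannot go further with the projected second part alone. By the Neyman--Pearson lemma, a test on these data with conditional level $\gamma$ has conditional power at most $\Phi(\theta-z_\gamma)$ when $\theta>0$.
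\end{remark}

\begin{remark}
The full-sample $L^2$ test with known $C$, which bootstrap and subsampling tests imitate, does not dominate SS-SN. In the limit it rejects when $\|c+Z\|$ exceeds the upper $\gamma$ quantile of $\|Z\|$. Let $e_1,e_2$ be orthonormal, let $C$ be the projection on $e_1$, and let $c=se_2$. Its power is $P(g^2+s^2>z_{\gamma/2}^2)=\gamma+O(s^2)$ as $s\to0$. Here $\theta$ has the law of $\sqrt{\alpha(1-\alpha)}\,s^2/|g|$. Since $\beta_\Lambda$ is increasing, $\beta'_\Lambda(0)=\E\varphi(\Lambda)>0$ and $\E|g|^{-1}=\infty$, Fatou's lemma gives $\{\Pi_{SN}(c)-\gamma\}/s^2\to\infty$. So for small $s$ this test is less powerful than SS-SN, and hence than SS-FP.
\end{remark}

\begin{remark}
For a composite null $F=F_0(\cdot;\vartheta_0)$, replace $F_J-F_0$ by $F_J-F_0(\cdot;\hat\vartheta_J)$, where $\hat\vartheta_J$ is computed on the same block. This difference estimates a parameter that vanishes under the null, and both theorems apply whenever it satisfies Assumption~\ref{as}. The local power in Theorem 2 of ZS again has the form $\Pi_{SN}$, so in the Gaussian case their composite test is dominated as well.
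\end{remark}

\subsection{Tests with a fixed set of blocks}\label{sec:fixed}

We now show that the change of test is necessary, and that an unbounded number of blocks is needed. Both facts hold already for the mean of i.i.d.\ real data, with $F_0=0$. For $\nu\in(1,3/2]$, let $L_\nu$ be the L\'evy process with
\[
\log\E e^{isL_\nu(1)}=\int_0^\infty\{e^{isx}-1-isx\id(x\le1)\}x^{-\nu-1}dx .
\]
Its mean is $\mu_\nu=1/(\nu-1)$, and $L_\nu(t)-\mu_\nu t$ is strictly $\nu$-stable. Let $P_\nu$ be the law of the data
\[
X_t=\sqrt n\,\{L_\nu(t/n)-L_\nu((t-1)/n)\}-\mu_\nu/\sqrt n,\qquad t=1,\dots,n.
\]
Up to a scale factor, this is a fixed i.i.d.\ sequence with mean zero. Thus $H_0$ is true, and the sample mean satisfies Assumption~\ref{as} with $\tau_n=\sqrt n$ and $h=1-1/\nu$. By Theorem~\ref{th1}, SS-FP has limiting size $\gamma$ under every $P_\nu$. Appendix~\ref{app:3} proves the following contrast.

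\begin{theorem}\label{th3}
(i) For every $\alpha$, $\lim_{\nu\downarrow1}\liminf_{n}P_\nu(T_n>U_{1,\gamma})=1$.

(ii) Fix $0<t_1<\dots<t_k\le1$. Let $\tilde\phi_n$ be any sequence of possibly randomized tests that depend on the data only through $\sum_{t\le\lfloor nt_i\rfloor}X_t$, $i\le k$. Suppose its power tends to one for i.i.d.\ $N(\Delta_n,1)$ data whenever $\sqrt n|\Delta_n|\to\infty$. Then $\lim_{\nu\downarrow1}\liminf_nP_\nu(\tilde\phi_n=1)=1$.
\end{theorem}

\section{Summary and conclusion}\label{sec:end}

We have given a test for a functional parameter that has asymptotically exact size and detects alternatives at the rate of the estimator, without an FCLT, a Gaussian limit or a known rate. Wherever the theory of SS-SN applies, the same test has strictly greater local power. Like $\alpha$, its two additional constants stay fixed as $n$ grows and do not affect the limiting size.

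The results are asymptotic, and we report no simulations. The integer $m_0$ in Theorem~\ref{th2} is not computed, and our proof takes it large. The blocks are then small fractions of the sample, so we make no claim that SS-FP is preferable for short series. Finding economical layouts is a natural next step. Long memory, under which separated blocks remain dependent in the limit, is not covered.

\appendix
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}

\section{Verification of Assumption~\ref{as}}\label{app:ver}

\begin{proof}[Proof of Proposition~\ref{prop}]
(i) For disjoint blocks $J_i=[s_i,t_i]$, the FCLT shows that the variables $\sqrt{n|J_i|}(F_{J_i}-F)$ converge jointly to $|J_i|^{-1/2}\{H(t_i)-H(s_i)\}$. These limits are independent copies of $H(1)$. Assumption~\ref{as}(b) follows from part (iii).

(ii) A block $J$ contains $\ell_n\sim n|J|$ observations, and $\tau_{\ell_n}/\tau_n\to|J|^h$ by regular variation. By stationarity, each $\zeta_{ni}=\tau_n|J_i|^h(F_{J_i}-F)$ converges in distribution to $Z$. Hence $(\zeta_{ni})_{i\le k}$ is tight. Disjoint closed intervals are a positive distance apart, so the time gaps between the $k$ subsamples tend to infinity. Two variables bounded by one have covariance at most four times their strong mixing coefficient. Applying this $k-1$ times gives $\E\prod_i p_i(\zeta_{ni})-\prod_i\E p_i(\zeta_{ni})\to0$ for all bounded continuous functions $p_i$. Every limit point is therefore the product law.

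(iii) The set $\Hs_0=\{x:\li x,Z_2-Z_3\ri=0\text{ a.s.}\}$ is a closed subspace, and it is proper because $Z$ is not constant. For $x\notin\Hs_0$, the variable $\li x,Z\ri$ is atomless. Choose a nonzero $x_0\perp\Hs_0$. Then $\li x_0,Z_1+v\ri\ne0$ a.s., so $Z_1+v\notin\Hs_0$ a.s. Given $Z_1$, the variables $\li Z_1+v,Z_2\ri$ and $\li Z_1+v,Z_3\ri$ are thus independent and atomless, and they differ a.s.
\end{proof}

\section{Proofs of main results}

In the limit model we keep the symbols $Y_J,y_j,Q_j,R_j,S_j,M_k,N$, and we write $K$ for the rank in \eqref{eq:R}. The direction of projection is $u=c+\alpha^{-h}Z_{[0,\alpha]}$, so that
\begin{equation}\label{eq:Y}
Y_J=\li u,c\ri+|J|^{-h}\li u,Z_J\ri .
\end{equation}
The event (R1) is independent of the pair (R2), (R3) in this model, because they involve different blocks.

\subsection{Proof of Theorem~\ref{th1}}\label{app:1}

\begin{lemma}\label{lem:q}
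For every $l\geq 1$, $q_l\le\delta$.
\end{lemma}

\begin{proof}
Let the $S_j$ be i.i.d.\ uniform and put $p=1-S_0$. Given $p$, the variables $\xi_j=\id(S_j\ge S_0)$ are i.i.d.\ Bernoulli$(p)$. Hence $M_k=\E(p\mid\xi_1,\dots,\xi_k)$. On the event that $k$ is the first index with $M_k\le\delta/4$, Markov's inequality gives $P(p\le\delta/2\mid\xi_1,\dots,\xi_k)\ge1/2$. Summing over $k\le l$ yields $q_l/2\le P(p\le\delta/2)=\delta/2$.
\end{proof}

\begin{lemma}\label{lem:ties}
In the limit model with any drift $c$, the following hold.
\begin{enumerate}[(a)]
\item Almost surely, each $Q_j$ increases strictly to infinity. Given $u$, the variables $R_0,\dots,R_{m-1}$ are finite, independent and atomless.
\item The variables $S_*,S_0,S_1,\dots$ have positive denominators a.s., and are independent and atomless.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Assumption~\ref{as}(b) with $v=\alpha^hc$, the conditional law of $\li u,Z_J\ri$ given $u$ is a.s.\ atomless for $J\ne[0,\alpha]$. Fix such a $u$. The increments of $Q_j$ are $\frac12(b_i|I_j|)^{1-2h}\zeta_i$, where the $\zeta_i=\li u,Z_{B_{ji}}-Z_{B'_{ji}}\ri^2$ are i.i.d.\ and positive. Since $h>0$, we have $\sum_i\min(b_i^{1-2h},1)=\infty$. Therefore
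\[
\sum_i\E\min(b_i^{1-2h}\zeta_i,1)\ge\E\min(\zeta_1,1)\sum_i\min(b_i^{1-2h},1)=\infty,
\]
and $Q_j$ diverges a.s.\ by the three series theorem. Thus $R_j=Q_j^{-1}(my_j^2)$. The map $\psi_\kappa$ is nonnegative and at most two-to-one, so $y_j^2$ is atomless. It is also independent of $Q_j$. Hence $P(R_j=s)=P\{my_j^2=Q_j(s)\}=0$ for every $s$. Different $R_j$ involve different blocks, which gives independence.

(b) Independence is clear, and
\begin{equation}\label{eq:S}
S_j\ \text{ has the law of }\ \|a_j^hc+Z_3\|/\|Z_1-Z_2\| .
\end{equation}
Assumption~\ref{as}(b) implies that $Z$ has no atoms, so the numerator and denominator are positive a.s. As they are independent, it suffices to show that $\|Z_1-Z_2\|$ is atomless. Let $p=P(\|Z_1-Z_2\|=s)$. By two applications of the Cauchy--Schwarz inequality, the four distances $\|Z_i-Z_l\|$, $i\in\{1,4\}$, $l\in\{2,3\}$, all equal $s$ with probability at least $p^4$. On that event,
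\[
2\li Z_1-Z_4,Z_2-Z_3\ri=\|Z_1-Z_3\|^2-\|Z_1-Z_2\|^2+\|Z_4-Z_2\|^2-\|Z_4-Z_3\|^2=0 .
\]
Conditioning on $Z_4$ and using Assumption~\ref{as}(b) gives $p=0$.
\end{proof}

We first prove the convergence in part (ii).2. Let $\tau_n\Delta_n\to c$. The blocks of the test form a countable disjoint family. By Assumption~\ref{as}(a),
\[
\big(\tau_n(F_J-F_0)\big)_J\cd\big(c+|J|^{-h}Z_J\big)_J
\]
in the product topology of $\Hs^{\mathbb N}$. The statistics $R_j$ and $S_j$ do not change when all $F_J-F_0$ are multiplied by $\tau_n$.

Each $R_j$ is continuous at any point where $Q_j$ increases strictly to infinity. Indeed, for $0\le s<R_j<s'$, the strict inequalities $Q_j(s)<my_j^2<Q_j(s')$ involve finitely many coordinates and persist in a neighborhood. If $R_j=0$, only the second inequality is needed. Each $S_j$ is continuous where its denominator is positive. By Lemma~\ref{lem:ties}, there are a.s.\ no ties among the $R_j$ or among the $S_j$, and $S_*$ is not an integer. So $K$, $N$ and the indicator of (R2) are locally constant at almost every point of the limit model. The cap on $N$ is inactive with probability tending to one, since $S_*=O_p(1)$. The continuous mapping theorem gives $K_n\cd K$ and $P(\phi_n=1)\to\Pi(c)$.

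For parts (i) and (ii).3, take $c=0$. By \eqref{eq:Y}, both $y_j^2$ and $Q_j$ depend on $|I_j|$ only through the factor $|I_j|^{1-2h}$, which cancels in $R_j$. Given $u$, the $R_j$ are thus i.i.d.\ and atomless, so $K$ is uniform on $\{1,\dots,m\}$. By \eqref{eq:S}, the variables $S_0,S_1,\dots$ are i.i.d., atomless and independent of $N$. Given $N$, the probability of (R2) or (R3) is therefore
\[
q_N+(1-q_N)\frac{\delta-q_N}{1-q_N}=\delta ,
\]
where Lemma~\ref{lem:q} ensures that the fraction is nonnegative. Hence $\Pi(0)=1-(1-r/m)(1-\delta)=\gamma$.

It remains to prove part (ii).1 and the last claim of part (ii).2. Fix $k\ge1$ and let $n\ge k$. Put $D_j=\|F_{J_j'}-F_{J_j''}\|$. Let $\varepsilon_{nk}$ be the maximum of $\|F_J-F\|$ over the blocks $J_j,J_j',J_j''$ with $j\in\{*,0,\dots,k\}$. Then $\tau_n\varepsilon_{nk}$ has a limit law that does not involve $\Delta_n$, and these finitely many $D_j$ are positive with probability tending to one.

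Suppose that they are positive and that $\|\Delta_n\|>(2k+1)\varepsilon_{nk}$. The numerators of $S_*,S_0,\dots,S_k$ lie within $\varepsilon_{nk}$ of $\|\Delta_n\|$, so any two have ratio at most $2$. Since $D_*\le2\varepsilon_{nk}$, we also have $S_*\ge k$. Thus $N\ge k$, and $\id(S_j\ge S_0)\le\id(D_j\le2D_0)$ for $j\le k$. By the portmanteau theorem,
\[
\limsup_nP(D_j\le2D_0)\le p_j:=P\{\|Z_1-Z_2\|\le2(a_j/a_0)^h\|Z_3-Z_4\|\}.
\]
Acceptance on the event above requires $M_k>\delta/4$, so Markov's inequality gives
\[
\limsup_nP(\phi_n=0)\le\limsup_nP\{\|\Delta_n\|\le(2k+1)\varepsilon_{nk}\}+\frac4\delta\cdot\frac{1+p_1+\dots+p_k}{k+2}.
\]
Since $a_j\to0$ and $h>0$, we have $p_j\to0$. The last term is therefore arbitrarily small for large $k$. For fixed $k$, the first term is zero if $\tau_n\|\Delta_n\|\to\infty$. The same bound holds for $1-\Pi(c)$ in the limit model, where the first term tends to zero as $\|c\|\to\infty$. This completes the proof. \qed

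\subsection{Proof of Theorem~\ref{th2}}\label{app:2}

We first reduce the problem to one dimension. Let $v_j=\{|B_j|/(1-\alpha)\}^{1/2}$. Then
\[
v_0=1-1/m,\qquad v_1=\dots=v_{m-1}\le1/m,\qquad \sum_jv_j^2\le1 .
\]
Take independent standard normal variables $g_j$ and $g_{ji}$. For $t\in\R$, let $P_t$ refer to the model
\begin{equation}\label{eq:scalar}
y_j=\psi_\kappa(v_jt+g_j),\qquad Q_j(k)=\sum_{i\le k}g_{ji}^2,\qquad j=0,\dots,m-1,
\end{equation}
with $R_j$ and $K$ defined by \eqref{eq:R}. Put
\[
\beta_{m,\kappa}(t)=\delta+(1-\delta)P_t(K\le r).
\]
This function does not depend on $\alpha$, $C$ or $c$, and $\beta_{m,\kappa}(0)=\gamma$.

\begin{lemma}\label{lem:red}
In the Gaussian case, $\Pi(c)\ge\E\beta_{m,\kappa}(\theta)$.
\end{lemma}

\begin{proof}
Since $C\ne0$, we have $\li u,Cu\ri>0$ a.s. Condition on $u$ and divide \eqref{eq:Y} by $\li u,Cu\ri^{1/2}$, which does not change the $R_j$. The result is \eqref{eq:scalar} with $t=\theta$. By independence, it remains to show that (R2) or (R3) occurs with probability at least $\delta$.

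In an orthonormal eigenbasis of $C$, the coordinates of $sc+Z$ are independent normal variables, possibly degenerate. The absolute value of each is stochastically nondecreasing in $s\ge0$, and so is $\|sc+Z\|$. By \eqref{eq:S} and $a_j\le a_0$, each $S_j$ with $j\geq 1$ is stochastically at most $S_0$. We can thus couple so that $S_j\le\tilde S_j$ for all $j\ge1$, where $S_0,\tilde S_1,\tilde S_2,\dots$ are i.i.d.\ and independent of $N$. Replacing $S_j$ by $\tilde S_j$ can only increase $M_k$. So, given $N$, the event (R2) has probability at least $q_N$, and its union with (R3) has probability at least $\delta$.
\end{proof}

The next lemma uses the first passage form of the statistic. It is essential that $A$ does not depend on $m$.

\begin{lemma}\label{lem:tail}
For $\rho,\underline\kappa\in(0,1)$ there are $A$ and $m_1$ such that $1-\beta_{m,\kappa}(t)\le Ae^{-\rho t^2/2}$ for all $t\in\R$, $m\ge m_1$ and $\kappa\in[\underline\kappa,1]$.
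\end{lemma}

\begin{proof}
Put $\epsilon=(1-\sqrt\rho)/2$ and $s=\underline\kappa\epsilon$. Choose $m_1$ so that, for $m\ge m_1$,
\[
1/m\le s/16,\qquad ms^2\ge8,\qquad r\ge\gamma m/2,\qquad rs^2\ge512 .
\]
Let $|t|\ge1$ and $k=\lfloor ms^2t^2/4\rfloor$, so that $k\ge ms^2t^2/8\ge t^2$. The Chernoff bound $(xe^{1-x})^{k/2}$ for the tails of $\chi^2_k$ at $xk$, with $x=4$ and $x=1/8$, gives
\[
P\{Q_j(k)\ge4k\}\le e^{-t^2/2},\qquad P\{Q_j(k)\le k/8\}\le e^{-t^2/2}.
\]
We use the inequalities $\underline\kappa|x|\le\psi_\kappa(x)\le|x|$.

If $R_0\le k$, then $Q_0(k)\ge my_0^2$, so either $Q_0(k)\ge4k$ or $y_0<s|t|$. In the second case $|v_0t+g_0|<\epsilon|t|$, and so $-\sign(t)g_0>(1-2\epsilon)|t|=\sqrt\rho\,|t|$. Hence
\[
P_t(R_0\le k)\le2e^{-\rho t^2/2}.
\]

If $j\ge1$ and $R_j>k$, then $Q_j(k)<my_j^2$, so either $Q_j(k)\le k/8$ or $y_j>s|t|/8$. In the second case $|g_j|>s|t|/16$. Hence
\[
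p:=P_t(R_j>k)\le3e^{-s^2t^2/512}.
\]

If $K>r$ and $R_0>k$, then at least $r$ of the independent variables $R_1,\dots,R_{m-1}$ exceed $k$. The probability of this is at most
\[
\binom{m-1}{r}p^r\le\Big(\frac{emp}{r}\Big)^r\le\Big(\frac{6e}{\gamma}e^{-s^2t^2/512}\Big)^r .
\]
Choose $t_0\ge1$ with $6e/\gamma\le e^{s^2t_0^2/1024}$. This choice does not involve $m$. For $|t|\ge t_0$, the last bound is at most $e^{-rs^2t^2/1024}\le e^{-t^2/2}$, and so $P_t(K>r)\le3e^{-\rho t^2/2}$. The lemma follows with $A=3e^{t_0^2/2}$.
\end{proof}

For $\kappa\in(0,1]$, let $x_\kappa>0$ solve $\Phi(-x_\kappa)+\Phi(-x_\kappa/\kappa)=\gamma$, and put
\[
\beta_{\infty,\kappa}(t)=P\{\psi_\kappa(g+t)>x_\kappa\}.
\]
This is the power of a two-sided $z$ test of level $\gamma$ with unequal tails.

\begin{lemma}\label{lem:conv}
If $\kappa(m)\to\kappa\in(0,1]$ as $m\to\infty$, then $\beta_{m,\kappa(m)}$ and its first two derivatives converge to those of $\beta_{\infty,\kappa}$, uniformly on bounded sets. For fixed $m$, $\beta'_{m,\kappa}(0)$ is continuous in $\kappa\in(0,1]$.
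\end{lemma}

\begin{proof}
The law of $(g_j,Q_j)$ in \eqref{eq:scalar} does not depend on $m$. By the strong law, $Q_j(s)/s\to1$ a.s., so $Q_j^{-1}(mx)/m\to x$ uniformly for bounded $x\ge0$. Let $t_m\to t$ and put $\bar R_j=(R_j/m)^{1/2}$. Under $P_{t_m}$ we obtain $\bar R_0\cd\psi_\kappa(g+t)$ and $\bar R_1\cd\psi_\kappa(g)$.

The survival function $\bar G$ of $\psi_\kappa(g)$ is continuous, so that of $\bar R_1$ converges to it uniformly. Given $R_0$, the variable $K-1$ is binomial with $m-1$ trials. By Chebyshev's inequality, $K/m\cd\bar G\{\psi_\kappa(g+t)\}$. This limit has no atom at $\gamma$, because $\bar G$ is strictly decreasing on $[0,\infty)$. Since $r/m\to\gamma$ and $\delta\to0$, we get $\beta_{m,\kappa(m)}(t_m)\to\beta_{\infty,\kappa}(t)$. This proves uniform convergence on bounded sets.

Rotate $(g_0,\dots,g_{m-1})$ so that $(v_0,\dots,v_{m-1})$ lies on the first axis, and integrate out all other variables. Then $\beta_{m,\kappa}(t)=\E\chi(g+vt)$ for some measurable $\chi:\R\to[0,1]$ and some $v\le1$. Consequently
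\[
|\beta'''_{m,\kappa}(t)|\le\E|g^3-3g|\le\sqrt6,
\]
and the same bound holds for $\beta_{\infty,\kappa}$. Central difference quotients with step $s\le1$ thus approximate the first two derivatives with error $O(s)$, uniformly in $m$ and $t$. Letting $m\to\infty$ and then $s\to0$ proves the convergence of the derivatives.

Finally, $\beta'_{m,\kappa}(0)=(1-\delta)\E_0\{\id(K\le r)\sum_jv_jg_j\}$. The $R_j$ are continuous in $\kappa$, and for each $\kappa$ they are a.s.\ distinct. Continuity follows by dominated convergence.
\end{proof}

\begin{lemma}\label{lem:gain}
The slope $\beta'_{\infty,\kappa}(0)$ is continuous and strictly decreasing in $\kappa$, and it equals $\beta'_\Lambda(0)$ at some $\kappa_*\in(0,1)$. For every $\Theta>0$ there is $\epsilon_1>0$ such that
\[
\beta_{\infty,\kappa_*}(t)-\beta_\Lambda(t)\ge2\epsilon_1t^2\qquad\text{for }|t|\le\Theta .
\]
\end{lemma}

\begin{proof}
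By its defining equation, $x_\kappa$ is continuous and strictly increasing in $\kappa$, and so $x_\kappa/\kappa$ is strictly decreasing. Hence the slope $\varphi(x_\kappa)-\varphi(x_\kappa/\kappa)$ is continuous and strictly decreasing. It tends to $\varphi(z_\gamma)$ as $\kappa\downarrow0$, and it is zero at $\kappa=1$.

Put $\chi(x)=P(\Lambda<x)$, so that $\beta_\Lambda(t)=\E\chi(g+t)$. By \eqref{eq:bench}, $\chi<1$ everywhere and $\E\chi(g)=\gamma$. We have $\beta'_\Lambda(0)=\E g\chi(g)=\E\varphi(\Lambda)>0$ and
\[
\varphi(z_\gamma)-\beta'_\Lambda(0)=\E\big[(g-z_\gamma)\{\id(g>z_\gamma)-\chi(g)\}\big]>0 .
\]
This gives $\kappa_*$.

Let $x_+=x_{\kappa_*}$, $x_-=-x_+/\kappa_*$ and $d(x)=\id(x\notin[x_-,x_+])-\chi(x)$. Then $d\le0$ on $[x_-,x_+]$ and $d>0$ elsewhere. Equality of the levels and of the slopes means that $\E d(g)=\E gd(g)=0$. Let $\ell_t$ be the affine function that agrees with $x\mapsto e^{tx}$ at $x_-$ and $x_+$. Then
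\[
\beta_{\infty,\kappa_*}(t)-\beta_\Lambda(t)=e^{-t^2/2}\E\{d(g)e^{tg}\}=e^{-t^2/2}\E\big[d(g)\{e^{tg}-\ell_t(g)\}\big].
\]
The interpolation error is $e^{tx}-\ell_t(x)=\frac12t^2e^{t\zeta}(x-x_-)(x-x_+)$, for some $\zeta$ in the convex hull of $\{x_-,x_+,x\}$. So the last integrand is nonnegative. Keep only the range $x_+<g<x_++1$, where $|\zeta|\le|x_-|+1$. For $|t|\le\Theta$, this gives the lower bound
\[
\frac{t^2}2e^{-\Theta^2/2-\Theta(|x_-|+1)}\,\E\big\{d(g)(g-x_-)(g-x_+)\id(x_+<g<x_++1)\big\},
\]
and the expectation is positive.
\end{proof}

We now prove the theorem. Increasing $\rho$ only strengthens it, so assume $\rho>\rho_0$. By Lemmas~\ref{lem:conv} and \ref{lem:gain} and the intermediate value theorem, the equation
\begin{equation}\label{eq:kappa}
\beta'_{m,\kappa}(0)=\beta'_\Lambda(0)
\end{equation}
has a root $\kappa$ in any given neighborhood of $\kappa_*$ once $m$ is large. Let $\kappa_m$ be a root closest to $\kappa_*$. Then $\kappa_m\to\kappa_*$.

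Take $A$ from Lemma~\ref{lem:tail} with $\underline\kappa=\kappa_*/2$. By \eqref{eq:lower} and $\rho>\rho_0$, there is a $\Theta$, not depending on $m$, such that $Ae^{-\rho t^2/2}\le\{1-\beta_\Lambda(t)\}/2$ for $|t|\ge\Theta$. For all large $m$, therefore,
\begin{equation}\label{eq:far}
\beta_{m,\kappa_m}(t)-\beta_\Lambda(t)\ge\tfrac12\{1-\beta_\Lambda(t)\},\qquad |t|\ge\Theta .
\end{equation}

Take $\epsilon_1$ from Lemma~\ref{lem:gain} for this $\Theta$, and put $f_m=\beta_{m,\kappa_m}-\beta_{\infty,\kappa_*}$. Both terms equal $\gamma$ at zero, so $f_m(0)=0$. By \eqref{eq:kappa}, $f_m'(0)=0$. By Lemma~\ref{lem:conv}, $\sup_{|t|\le\Theta}|f_m''(t)|\le2\epsilon_1$ for all large $m$. Taylor's formula then gives $|f_m(t)|\le\epsilon_1t^2$ on $[-\Theta,\Theta]$, and so
\begin{equation}\label{eq:near}
\beta_{m,\kappa_m}(t)-\beta_\Lambda(t)\ge\epsilon_1t^2,\qquad |t|\le\Theta .
\end{equation}

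Let $\epsilon_0=\min(\epsilon_1,1/2)$. By \eqref{eq:far} and \eqref{eq:near}, there is an $m_0$ such that
\[
\beta_{m,\kappa_m}(t)-\beta_\Lambda(t)\ge\epsilon_0\min(t^2,1)\{1-\beta_\Lambda(t)\}\qquad\text{for all }t\in\R,\ m\ge m_0 .
\]
None of the constants involves $\alpha$, $C$ or $c$. Put $t=\theta$, take expectations and use Lemma~\ref{lem:red} to obtain the first inequality of part (i). If $c\ne0$, then $\li u,c\ri$ is normal, possibly degenerate, with mean $\|c\|^2>0$. So $\theta\ne0$ a.s. Since also $\beta_\Lambda<1$, the expectation in part (i) is positive. Part (ii) follows from Lemmas~\ref{lem:red} and \ref{lem:tail}. The final claim is the case $\Lambda=U_{1,\gamma}W$, whose law depends only on $\gamma$, with any fixed $\rho$. \qed

\subsection{Proof of Theorem~\ref{th3}}\label{app:3}

The process $L_\nu$ is the sum of two parts. Its compensated jumps of size at most one form a martingale whose variance at time one is $1/(2-\nu)\le2$. Its larger jumps form a compound Poisson process whose L\'evy measure is at most $x^{-2}dx$ on $(1,\infty)$. So the events $E_a=\{\sup_{t\le1}|L_\nu(t)|\le a\}$ satisfy
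\begin{equation}\label{eq:tight}
\lim_{a\to\infty}\ \sup_{1<\nu\le3/2}P(E_a^c)=0 .
\end{equation}

To prove part (i), put $G_i=n^{-1/2}\sum_{t=n_1+1}^{n_1+i}X_t$. For the sample mean,
\[
T_n=\sign(F_{1:n_1})\,G_{n_2}\Big/\Big\{\frac1{n_2}\sum_{i=1}^{n_2}\Big(G_i-\frac{i}{n_2}G_{n_2}\Big)^2\Big\}^{1/2}.
\]
The drift $\mu_\nu$ cancels in the denominator, which is at most $4a$ on $E_a$. If $\mu_\nu\min(\alpha,1-\alpha)>2a$ and $n$ is large, then on $E_a$ we also have $F_{1:n_1}<0$ and $G_{n_2}\le2a-(1-\alpha)\mu_\nu<0$. Thus $T_n\ge\{(1-\alpha)\mu_\nu-2a\}/(4a)$ on $E_a$. This bound tends to infinity as $\nu\downarrow1$, and part (i) follows from \eqref{eq:tight}.

To prove part (ii), let $e_n(\mu)$ be the probability that $\tilde\phi_n$ accepts for i.i.d.\ $N(-\mu/\sqrt n,1)$ data. Then
\begin{equation}\label{eq:diag}
\lim_{\mu\to\infty}\limsup_ne_n(\mu)=0,
\end{equation}
for otherwise a diagonal sequence $\mu_n\to\infty$ would contradict the assumed consistency.

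Put $t_0=0$ and $d_{ni}=(\lfloor nt_i\rfloor-\lfloor nt_{i-1}\rfloor)/n$. The test is a function of the $k$ increments of $n^{-1/2}\sum_{t\le\lfloor nt_i\rfloor}X_t$. Under both $P_\nu$ and the normal model with $\mu=\mu_\nu$, this vector has the form $\xi-\mu_\nu(d_{ni})_{i\le k}$, where $\xi$ has independent coordinates.

In the normal model, $\xi_i\sim N(0,d_{ni})$. For large $n$, the density of $\xi$ on $[-2a,2a]^k$ is at least some $c_a>0$. Under $P_\nu$, $\xi_i$ has the law of $L_\nu(d_{ni})$, and $\xi\in[-2a,2a]^k$ on $E_a$. For $|s|\ge1$,
\[
|\E e^{is\xi_i}|=\exp\Big\{-d_{ni}|s|^\nu\int_0^\infty\frac{1-\cos x}{x^{\nu+1}}dx\Big\}\le\exp\Big\{-d_{ni}|s|\int_0^1\frac{1-\cos x}{x^2}dx\Big\}.
\]
By Fourier inversion, the density of $\xi$ under $P_\nu$ is at most some $c'<\infty$, uniformly in $\nu$ and in large $n$. Comparing the two densities on the cube gives
\[
P_\nu(\tilde\phi_n=0)\le P(E_a^c)+(c'/c_a)\,e_n(\mu_\nu).
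\]
Let $n\to\infty$, then $\nu\downarrow1$, and then $a\to\infty$. By \eqref{eq:diag} and \eqref{eq:tight}, the right side tends to zero, which proves part (ii). \qed

\end{document}
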